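# On the Cost of Returning to the Span in Over-parameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-conditioner can shorten training considerably, but in over-parameterized linear regression it also changes which interpolant is learned. Shah, Basu, Kyrillidis and Sanghavi traced this change to one off-diagonal block of the pre-conditioner. They recommended pre-conditioners that lie in the span of the data as a way to combine fast convergence with the generalization of gradient descent.

We determine how far these two goals can be combined. Suppose that a pre-conditioner of condition number $\chi$ is given for free, that it reduces the condition number of the problem to $\kappa$, and that its off-diagonal block has relative size $\tau$. For $\tau\ge\varepsilon$, approximating the minimum norm solution to relative error $\varepsilon$ takes
$$\Theta\left(\sqrt\kappa\;\frac{\log(1+\sqrt\chi/\tau)}{\log(1+1/\tau)}\;\log\frac1\varepsilon\right)$$
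passes over the data in the worst case. The lower bound holds for all randomized algorithms, with parallel queries, and for a diagonal pre-conditioner. Any fixed $\tau>0$ thus turns the sum $\log\chi+\log(1/\varepsilon)$, which governs the in-span case, into a product. As $\chi\to\infty$ we find the optimal number of passes up to an additive constant. It equals an explicit integer number of complete training runs.

## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer chooses among them. For least squares started at zero, gradient descent (GD),
$$w(t+1)=w(t)-\eta\nabla f(w(t)),\tag{1}$$
chooses the interpolant of minimum Euclidean norm. Its statistical behavior is well understood (Bartlett et al., 2020). Adaptive methods such as AdaGrad (Duchi et al., 2011) insert a positive definite matrix into the update:
$$w(t+1)=w(t)-\eta D(t)\nabla f(w(t)).\tag{2}$$
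They may fit the data much sooner. They also end at a different interpolant, which can generalize better or worse (Wilson et al., 2017; Gunasekar et al., 2018; Amari et al., 2021).

Shah et al. (2020) write $D(t)$ in the singular basis of the data and distinguish two classes of methods. If the block that couples the span of the data to its complement vanishes, then (1) and (2) have the same limit. Otherwise an out-of-span component appears. To a designer who wants both speed and the generalization of GD, they recommend the first class, and they obtain a member of it by projecting AdaGrad's pre-conditioner onto the span. Vaswani et al. (2020) also use projections to recover the minimum norm solution. Related range conditions appear in Meng et al. (2014) and Ghane et al. (2026).

Projecting a fixed pre-conditioner leaves its training curve unchanged, so the remedy costs no iterations. However, applying the projection is itself a minimum norm problem. We therefore ask: *given a good pre-conditioner that leaves the span, how many passes over the data does any method need to reach the solution of GD?* Table 1 gives the answer.

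| Goal | Leakage out of the span | Passes |
|---|---|---|
| Small training error | any | $O(\sqrt\kappa\,\log\frac1\varepsilon)$ |
| Solution of GD | $\tau\le\varepsilon$ | $\Theta(\sqrt\kappa\,(\log\chi+\log\frac1\varepsilon))$ |
| Solution of GD | any fixed $\tau>0$ | $\Theta_\tau(\sqrt\kappa\,\log\chi\cdot\log\frac1\varepsilon)$ |
| Solution of GD | $1\le\tau\le\sqrt\chi$ | $\Theta(\sqrt\kappa\,\tau\log(1+\sqrt\chi/\tau)\log\frac1\varepsilon)$ |
| Solution of GD | unrestricted | $\Theta(\sqrt{\kappa\chi}\,\log\frac1\varepsilon)$ |

*Table 1: Worst-case cost of relative accuracy $\varepsilon$. The parameters are those of Definition 1. The first row is classical, and the others follow from Theorem 1.*

Earlier lower bounds cover two extreme cases. Without a pre-conditioner, the complexity is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ (Nemirovski and Yudin, 1983). Bounds of this kind have been extended to randomized linear solvers by Dereziński et al. (2026) and Shamir (2026). If $\tau$ is ignored, our problem becomes strongly convex minimization under affine constraints. There, $\Theta(\sqrt{\kappa\chi}\log(1/\varepsilon))$ matrix products are optimal among methods obeying a linear span restriction (Scaman et al., 2017; Salim et al., 2022). At fixed $\tau$, these results leave a gap of a factor $\sqrt\chi$. We know of no earlier complexity bound in terms of the off-diagonal block.

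**Key Contributions:** Theorem 1 closes this gap up to universal constants in all four parameters. Theorem 2 gives the exact limiting error curve for large $\chi$, which is a staircase with one step per training run. Both lower bounds come from one explicit family of data sets whose features have two scales.

## 2 Problem Setup

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $P_E$ for the orthogonal projector onto a subspace $E$. The symbols $\asymp$ and $\gtrsim$ hide universal constants.

The data matrix $X\in\mathbb R^{n\times d}$ has rank $n<d$, and the labels are $y=Xw^\star\ne0$. We set
$$f(w)=\tfrac12\|Xw-y\|^2,\qquad H=X^\top X,\qquad w_{\rm mn}=X^\top(XX^\top)^{-1}y .$$
The *span* is the row space of $X$.

### 2.1 Performance on Unseen Data

For an isotropic test point, the test error of $\hat w$ is $\|\hat w-w^\star\|^2$. We compare its square root with that of the GD solution. By the triangle inequality and $\|w^\star\|\ge\|w_{\rm mn}\|$,
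$$\max_{w^\star:\,Xw^\star=y}\frac{\|\hat w-w^\star\|-\|w_{\rm mn}-w^\star\|}{\|w^\star\|}=\frac{\|\hat w-w_{\rm mn}\|}{\|w_{\rm mn}\|},\tag{3}$$
with the maximum attained at $w^\star=w_{\rm mn}$. We call (3) the *error* of $\hat w$.

#### 2.1.1 Spectral Representation

Following Shah et al. (2020), take the right singular vectors of $X$ as a basis, listing first those in the span. In this basis a pre-conditioner $D\succ0$ has an in-span block $\tilde D_{(1)}\in\mathbb R^{n\times n}$ and, below it, a block $\tilde D_{(2)}\in\mathbb R^{(d-n)\times n}$. Put
$$L=\tilde D_{(2)}\tilde D_{(1)}^{-1}.$$

**Definition 1.** The *leakage* of $D$ on $X$ is $\|L\|$. The class $\mathcal C(\kappa,\chi,\tau)$ consists of all triples $(X,y,D)$, of any dimensions, such that
$$I\preceq XDX^\top\preceq\kappa I,\qquad I\preceq D\preceq\chi I,\qquad\|L\|\le\tau .$$

The two lower bounds only fix the scales of $X$ and $D$. Leakage zero is the first class of Shah et al. Leakage never exceeds $\sqrt\chi$ (Appendix A.1), so $\tau=\sqrt\chi$ imposes no restriction.

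#### 2.1.2 Closed Form Expression for a Training Run

We use the classical Chebyshev bound. For $0<a\le b$ and $\ell\ge1$, there is a real polynomial $p$ of degree at most $\ell$ with
$$p(0)=1,\qquad\max_{[a,b]}|p|\le2\left(\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}\right)^{\ell}.\tag{4}$$
Let $p_\ell$ be this polynomial for $[1,\kappa]$, and define
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad Q=DX^\top(XDX^\top)^{-1}X,\qquad Q_\ell=I-p_\ell(DH).$$
The following facts are standard.

**Proposition 1.** *Let $(X,y,D)\in\mathcal C(\kappa,\chi,\tau)$.*

1. *In the spectral basis, $Q=\begin{pmatrix}I&0\\L&0\end{pmatrix}$. Iteration (2) with $w(0)=0$, $D(t)=D$ and $0<\eta<2/\kappa$ converges to $Qw_{\rm mn}$.*
2. *$\|XQ_\ell w_{\rm mn}-y\|\le2q^\ell\|y\|$ and $\|Q-Q_\ell\|\le2\sqrt\chi\,q^\ell$.*
3. *The vector $Q_\ell w_{\rm mn}$ can be computed from $\ell$ gradients. Afterwards, for any given $v$, either $Q_\ell v$ or $Q_\ell^\top v$ can be computed from $\ell$ more.*

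So the leakage is the largest ratio, over all labels, of the out-of-span component of the limit to its in-span component. An accelerated training run brings the weights within any fixed accuracy of that limit in $T+O(1)$ steps, where
$$T=\frac{\log\sqrt\chi}{\log(1/q)}$$
and the $O(1)$ term does not depend on $\chi$.

#### 2.1.3 The Number of Passes

**Definition 2.** Fix $B\ge1$. An algorithm receives $y$, $D$ and the parameters $\kappa,\chi,\tau$. In one *pass* it chooses up to $B$ pairs $(w,u)\in\mathbb R^d\times\mathbb R^n$ and, for each, receives $Xw$ and $X^\top(Xw+u)$. It may use randomness and arbitrary measurable computation between passes.

Let $\mathcal E(t)$ be the infimum, over algorithms making at most $t$ passes, of the worst-case expected error on $\mathcal C(\kappa,\chi,\tau)$. Let
$$N(\varepsilon)=\min\{t:\mathcal E(t)\le\varepsilon\}.$$

Taking $u=-y$ gives a gradient, and taking $w=0$ gives a product with $X^\top$. The model therefore includes full-batch AdaGrad, Adam, quasi-Newton methods, block Krylov methods and sketches of width $B$.

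**Theorem 1.** *Let $\kappa\ge2$, $\chi\ge2$, $0\le\tau\le\sqrt\chi$ and $0<\varepsilon\le1/100$. Put $\bar\tau=\max\{\tau,\varepsilon\}$. For every $B\ge1$,*
$$N(\varepsilon)\asymp\sqrt\kappa\;\frac{\log(1+\sqrt\chi/\bar\tau)}{\log(1+1/\bar\tau)}\;\log\frac1\varepsilon .$$
*The upper bound is attained by a deterministic method using one gradient per pass. The lower bound holds for diagonal $D$ with entries in $\{1,\chi\}$, in dimension $d=O(B\,N(\varepsilon)^3)$.*

**Remark on Theorem 1:** Suppose that $D$ is nearly ideal, with $\kappa=2$ and $\tau=1/100$. Each further digit of training accuracy costs $O(1)$ passes, and the limit of (2) is within one percent of $w_{\rm mn}$. Nevertheless, as $\varepsilon\to0$, each digit of $w_{\rm mn}$ costs order $\log\chi$ passes. If the leakage is unrestricted, the pre-conditioner gives no worst-case gain in order, because $XX^\top$ itself has condition number at most $\kappa\chi$.

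For the exact result, define
$$\sigma=\sqrt{1+\tau^2},\qquad\rho=\frac{\tau}{1+\sigma},\qquad\gamma_0=1,\qquad\gamma_k=\frac\tau\sigma\,\rho^{k-1}\quad(k\ge1).$$

**Theorem 2.** *Fix $\kappa>1$, $\tau>0$, $B\ge1$ and an integer $k\ge0$. Let $\chi\to\infty$, and let $t=t(\chi)$ be a number of passes.*

1. *If $(k+1)T-t\to\infty$, then $\liminf\mathcal E(t)\ge\gamma_k$.*
2. *If $t-kT\to\infty$, then $\limsup\mathcal E(t)\le\gamma_k$.*

*Consequently, for $k\ge1$ and fixed $\varepsilon\in(\gamma_k,\gamma_{k-1})$,*
$$N(\varepsilon)=kT+O(1).$$

**Remark on Theorem 2:** A budget of $k+0.99$ training runs gives the same limiting error as a budget of $k+0.01$ runs. Nested solvers are often sped up by warm starts or by relaxing the inner accuracy (Simoncini and Szyld, 2003). Here no such device saves more than $O(1)$ passes in the worst case.

For example, take $\kappa=9$ and $\tau=3/4$. Then $T=\frac12\log_2\chi$, and the steps have heights $1,\frac35,\frac15,\frac1{15},\frac1{45},\frac1{135},\dots$ Error $0.01$ takes $5T+O(1)$ passes. With one free projection onto the span, applied to $Q_\ell w_{\rm mn}$, a budget of $T+O(1)$ would suffice.

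## 3 Examples

The hard data sets have two layers. An outer chain forces several training runs, and each of its links is an inner chain that takes a whole run to cross. Composing chains is an idea from distributed optimization (Arjevani and Shamir, 2015; Scaman et al., 2017). The new feature is that the kernel vectors are tiny wherever $D$ is large. This keeps the leakage bounded while the links grow to length about $T$.

### 3.1 A Chain with Two Feature Scales

**Lemma 1.** *Let $\kappa>1$, $\ell\ge1$ and $a,b\in[0,q^\ell]$.*

1. *There is a matrix $Z$ with $2\ell$ rows and columns indexed by $-\ell,\dots,\ell$, such that each row is supported on two adjacent columns and $I\preceq ZZ^\top\preceq\kappa I$. Its kernel is spanned by $(a,\nu,b)$, where $\nu$ is the unit vector proportional to $(q^{|i|})_{|i|<\ell}$.*
2. *There is a square matrix $Z$ with columns indexed by $0,\dots,\ell$ and the same support and spectral properties. Its first row is supported on column $0$. Its other rows annihilate $(\nu,b)$, where $\nu$ is the unit vector proportional to $(q^i)_{0\le i<\ell}$.*

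Choose integers $\ell,J\ge1$ and weights
$$0\le s_0,\dots,s_{2J-1}\le q^\ell\sqrt{\chi/2},\qquad s_{-1}=s_{2J}=0 .\tag{5}$$
Let $Z$ be block diagonal, with block $0$ from part 2 of Lemma 1 and blocks $1,\dots,J$ from part 1. Write $e_j^-$ and $e_j^+$ for the unit vectors at the left and right ends of block $j$, and $\nu_j$ for its vector $\nu$. Choose the end values so that the distinguished vector of block $j$ is
$$u_j=\nu_j+\sqrt{2/\chi}\,\big(s_{2j-1}e_j^-+s_{2j}e_j^+\big).$$

The blocks are joined only through the pre-conditioner. For $0\le j<J$, put
$$h_j=\frac{e_j^+-e_{j+1}^-}{\sqrt2},\qquad o_j=\frac{e_j^++e_{j+1}^-}{\sqrt2},$$
and define
$$D=I+(\chi-1)\sum_jh_jh_j^\top,\qquad X=ZD^{-1/2},\qquad y=Zu_0 .\tag{6}$$
We use $h_j,o_j$ as coordinate vectors in place of $e_j^+,e_{j+1}^-$. Then $D$ is diagonal with entries in $\{1,\chi\}$.

Give column $i$ of block $j$ the *level* $2j\ell+i+1$. The two ends at a junction have the same level, which $h_j$ and $o_j$ inherit. Let $\operatorname{tail}(t)$ be the norm of the part of $w_{\rm mn}$ on levels greater than $t$, divided by $\|w_{\rm mn}\|$.

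The outer chain is the orthonormal sequence
$$(f_1,\dots,f_{2J})=(h_0,\nu_1,h_1,\nu_2,\dots,h_{J-1},\nu_J),$$
in which $f_i$ is centered at level $i\ell+1$. On its span, define a skew-symmetric map by
$$\Gamma f_i=s_if_{i+1}-s_{i-1}f_{i-1},\qquad f_0=f_{2J+1}=0 .$$
This map does not depend on $s_0$.

**Proposition 2.** *The triple (6) belongs to $\mathcal C(\kappa,\chi,\|\Gamma\|)$. Its interpolants are exactly the vectors*
$$\sum_{j=0}^Jx_j\nu_j+\sum_{j=0}^{J-1}\Big[(s_{2j}x_j-s_{2j+1}x_{j+1})\,h_j+\chi^{-1/2}(s_{2j}x_j+s_{2j+1}x_{j+1})\,o_j\Big]\tag{7}$$
*with $x_0=1$ and $x_1,\dots,x_J\in\mathbb R$.*

### 3.2 Hiding the Chain

A gradient step advances one level along the chain. Replicating the data and rotating it at random forces every algorithm to move at this speed.

**Proposition 3.** *Suppose that (6) has size $\bar n\times\bar d$ and belongs to $\mathcal C(\kappa,\chi,\tau)$. For every $m\ge1$, there is a distribution on that class, with $d=m\bar d$ and a fixed diagonal $D$, on which every algorithm making $t$ passes has expected error at least*
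$$\left(1-\frac{(Bt+1)(\bar n+\bar d)}{m}\right)\operatorname{tail}(t).$$
*In particular, $\mathcal E(t)\ge\operatorname{tail}(t)$.*

The proof adapts the reduction from adaptive queries to Gaussian starting vectors (Chewi et al., 2023; Dereziński et al., 2026; Shamir, 2026). We use only rotations that commute with $D$, so that $D$ can be revealed in full.

## 4 Conclusions

The block $\tilde D_{(2)}$ of Shah et al. determines whether a pre-conditioner preserves the solution of GD. Normalized by $\tilde D_{(1)}$, it also controls the cost of recovering that solution. At any fixed positive leakage, the cost of a training run and the number of required digits multiply.

These are worst-case results for fixed designs, in exact arithmetic. They concern methods that access the data through matrix-vector products. They do not bound the number of epochs of single-example methods or the cost of factorizing $X$. The corresponding question for independently sampled rows is not settled here.

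## A Supplementary material

### A.1 Proof of Proposition 1

In the spectral basis, $X=(X_1\ \ 0)$ with $X_1$ invertible. Substituting this into the definition of $Q$ gives the block form.

Let $M=D^{1/2}HD^{1/2}$, and let $\Pi$ be the orthogonal projector onto its range. The nonzero eigenvalues of $M$ are those of $XDX^\top$, so they lie in $[1,\kappa]$. For every polynomial $p$ with $p(0)=1$,
$$Q=D^{1/2}\Pi D^{-1/2},\qquad I-p(DH)=D^{1/2}\big(I-p(M)\big)\Pi D^{-1/2}.\tag{8}$$
The iterates of (2) are $(I-(I-\eta DH)^t)w_{\rm mn}$, so (8) gives their limit. It also gives $\|Q-Q_\ell\|\le2\sqrt\chi\,q^\ell$ and $\|L\|\le\|Q\|\le\sqrt\chi$. The bound on the training error follows from $y-XQ_\ell w_{\rm mn}=p_\ell(XDX^\top)y$.

Finally, $Q_\ell$ and $Q_\ell^\top$ are polynomials of degree at most $\ell$, without constant term, in $DH$ and $HD$ respectively. Part 3 follows from $Hw_{\rm mn}=-\nabla f(0)$ and $Hv=\nabla f(v)-\nabla f(0)$. ∎

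### A.2 Proof of Lemma 1

For a parameter $\alpha\in[0,q]$, take the rows
$$e_i-q\,e_{i-1}\quad(1\le i<\ell),\qquad\sqrt{1-\alpha}\;e_\ell-\alpha\,e_{\ell-1}.$$
For part 1, add their mirror images under $i\mapsto-i$, with a separate parameter $\alpha'\in[0,q]$. For part 2, add the row $e_0$ instead, and list it first. The Gram matrix has the following entries.

| Row | Diagonal entry | Sum of absolute off-diagonal entries |
|---|---|---|
| ordinary | $1+q^2$ | at most $2q$ |
| end, with parameter $\alpha$ | $1-\alpha+\alpha^2$ | at most $\alpha$ |
| $e_0$ | $1$ | at most $q$ |

By Gershgorin's theorem, its spectrum lies in $[(1-q)^2,(1+q)^2]$. Dividing all rows by $1-q$ gives $I\preceq ZZ^\top\preceq\kappa I$.

The rows other than $e_0$ annihilate the vector with entries $q^{|i|}$ for $|i|<\ell$ and right end entry $q^{\ell-1}\alpha/\sqrt{1-\alpha}$. In part 1, its left end entry is given by the same formula with $\alpha'$. The entries with $|i|<\ell$ have total squared norm at most
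$$\frac{1+q^2}{1-q^2}\le\frac1{1-q}.$$
Rescale so that this norm is one. As its parameter runs from $0$ to $q$, each end entry then moves continuously from $0$ to at least $q^\ell$. It therefore takes every required value. In part 1 the kernel is one-dimensional, because the $2\ell$ rows are independent. ∎

### A.3 Proof of Proposition 2

We have $XDX^\top=ZZ^\top$, so the first two conditions of Definition 1 hold. The kernel of $Z$ is spanned by $u_1,\dots,u_J$, and $y\ne0$ because block $0$ is invertible. The interpolants are thus $D^{1/2}\sum_jx_ju_j$ with $x_0=1$. Substituting $e_j^+=(o_j+h_j)/\sqrt2$ and $e_{j+1}^-=(o_j-h_j)/\sqrt2$ gives (7).

It remains to bound the leakage. The block form of $Q$ shows that $\|L\|=\|Q-Q^\top\|$. Let $\Pi_0=P_{\ker Z}$ and $F=\sum_jh_jh_j^\top$. By (8), $I-Q=D^{1/2}\Pi_0D^{-1/2}$. Since $D=\chi F+(I-F)$,
$$Q^\top-Q=(\chi^{1/2}-\chi^{-1/2})\big[F\Pi_0(I-F)-(I-F)\Pi_0F\big].$$
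The bracket has norm $\|F\Pi_0(I-F)\|$. Hence $\|L\|\le\sqrt\chi\,\|F\Pi_0\|$.

For a kernel vector $u=\sum_{j\ge1}x_ju_j$, we have
$$\|u\|\ge\|x\|,\qquad Fu=\chi^{-1/2}\,\Gamma\sum_{j\ge1}x_jf_{2j}.$$
Therefore $\|F\Pi_0\|\le\|\Gamma\|/\sqrt\chi$, and $\|L\|\le\|\Gamma\|$. ∎

### A.4 Proof of Proposition 3

Write $(\bar X,\bar y,\bar D)$ for (6), and $\bar w$ for its minimum norm solution. Give the first row of block $0$ level $0$. Every other row is supported on columns of two consecutive levels $i,i+1$, and we give it level $i$. Let $V_i$ and $U_i$ be the coordinate subspaces of columns and rows of level at most $i$. Then
$$V_0=\{0\},\qquad\bar y\in U_0,\qquad\bar XV_i\subseteq U_i,\qquad\bar X^\top U_i\subseteq V_{i+1}.\tag{9}$$

**The distribution.** Let $X_0=\bar X\otimes I_m$ and $D=\bar D\otimes I_m$. Fix a unit vector $e\in\mathbb R^m$. Let $R'$ be a Haar orthogonal matrix on the label space. Let $R$ act on the two eigenspaces of $D$ by independent Haar orthogonal matrices, independent of $R'$. Set
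$$X=R'X_0R^\top,\qquad y=R'(\bar y\otimes e).$$
Since $R$ commutes with $D$, this triple belongs to $\mathcal C(\kappa,\chi,\tau)$. Its minimum norm solution is $R(\bar w\otimes e)$.

**Sampling the rotations as they are used.** Let $O$ be one of the three Haar matrices, and suppose that it has been revealed on a subspace $K$. Conditionally on everything revealed so far, it is a uniform isometry from $K^\perp$ onto $(OK)^\perp$. We can therefore generate it by two rules.

- To evaluate $Ov$, extend $O$ at random to $K+\mathbb Rv$, and add $v$ to $K$.
- To evaluate $O^\top v$ for $v\notin OK$, take a fresh standard Gaussian vector $g$. Declare that $O$ maps the direction of $P_{K^\perp}g$ to the direction of $P_{(OK)^\perp}v$, and add $g$ to $K$.

After an evaluation of $O^\top v$, the result lies in the current $K$.

We first evaluate $y$. To answer a query $(w,u)$, we evaluate $w'=R^\top w$ and $u'=R'^\top u$, and then $R'X_0w'$ and $RX_0^\top(X_0w'+u')$. At the end we evaluate $R^\top\hat w$ for the output $\hat w$. Each Haar matrix uses the second rule at most $Bt+1$ times.

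Draw all the Gaussian vectors for that rule in advance, and view them as matrices with $m$ columns. Their rows span a subspace $W\subseteq\mathbb R^m$. Its law is rotation invariant, and
$$\dim W\le(Bt+1)(\bar n+\bar d).$$

**What the algorithm can reach.** Define
$$\mathcal V_i=V_i\otimes e+\mathbb R^{\bar d}\otimes W,\qquad\mathcal U_i=U_i\otimes e+\mathbb R^{\bar n}\otimes W .$$
These spaces contain the respective Gaussian vectors, and $\mathcal V_i$ is invariant under both eigenprojections of $D$. By (9),
$$\bar y\otimes e\in\mathcal U_0,\qquad X_0\mathcal V_i\subseteq\mathcal U_i,\qquad X_0^\top\mathcal U_i\subseteq\mathcal V_{i+1}.$$

We claim that after $i$ passes the revealed subspaces lie in $\mathcal V_i$ and $\mathcal U_i$. This holds for $i=0$. In the next pass, evaluate the vectors $w',u'$ of all $B$ queries before computing any answer. They lie in $\mathcal V_i$ and $\mathcal U_i$. The answers then add only vectors of $\mathcal U_i$ and $\mathcal V_{i+1}$, which proves the claim.

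It follows that $R^\top\hat w\in\mathcal V_t$. The orthogonal projector $P_{V_t^\perp}\otimes P_{W^\perp}$ annihilates $\mathcal V_t$, so
$$\|\hat w-w_{\rm mn}\|=\|R^\top\hat w-\bar w\otimes e\|\ge\|P_{V_t^\perp}\bar w\|\,\|P_{W^\perp}e\| .$$
By rotation invariance,
$$\mathbb E\|P_{W^\perp}e\|\ge\mathbb E\|P_{W^\perp}e\|^2\ge1-\frac{(Bt+1)(\bar n+\bar d)}m .$$
Dividing by $\|w_{\rm mn}\|=\|\bar w\|$ proves the first assertion. Letting $m\to\infty$ proves the second. ∎

### A.5 Proof of Theorem 1

Put
$$A=\sqrt\kappa\,\log(1+\sqrt\chi/\bar\tau),\qquad K=\frac{\log(1/\varepsilon)}{\log(1+1/\bar\tau)} .$$
We must show that $N(\varepsilon)\asymp AK$. Both $A$ and $K$ are at least $1/2$. Since $\kappa\ge2$, we have $q>1/6$ and $2/\sqrt\kappa\le\log(1/q)\le3/\sqrt\kappa$.

**Lower bound.** For $0<s\le\sqrt\chi/10$, let $\ell(s)$ be the largest integer $\ell$ with $s\le q^\ell\sqrt{\chi/2}$. Then $\ell(s)\ge1$. Rounding down therefore loses at most a factor of two, and
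$$\ell(s)\ge\frac{\sqrt\kappa}{6}\log\frac{\sqrt{\chi/2}}{s}.\tag{10}$$

*Case $K<80$.* Take $J=1$, $s_0=2\varepsilon$, $s_1=0$ and $\ell=\ell(2\varepsilon)$. Then $\Gamma=0$, and the shortest vector in (7) has $x_1=0$. Its part on level $\ell+1$ has norm at least $2\varepsilon$, and the remaining part has norm $1$. Thus $\operatorname{tail}(\ell)>1.9\,\varepsilon$. Propositions 2 and 3 and (10) give
$$N(\varepsilon)>\ell\gtrsim\sqrt\kappa\,\log(1+\sqrt\chi/\varepsilon)\ge A\gtrsim AK .$$

*Case $K\ge80$.* Here $\bar\tau=\tau$, since $\bar\tau=\varepsilon$ would give $K<1$. Take
$$s=\tau/10,\qquad\ell=\ell(s),\qquad k=\lfloor K/80\rfloor,\qquad J=2k-1,\qquad s_0=\dots=s_{2J-1}=s .$$
Then $\|\Gamma\|\le2s\le\tau$, and (10) gives $\ell\ge A/6$. The squared norm of (7) is
$$\Phi(x)=\sum_{j=0}^Jx_j^2+s^2\sum_{j<J}\Big[(x_j-x_{j+1})^2+\chi^{-1}(x_j+x_{j+1})^2\Big].$$
Its minimizer subject to $x_0=1$ satisfies
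$$x_{j-1}+x_{j+1}=c\,x_j\quad(0<j<J),\qquad x_{J-1}=c'x_J,$$
where
$$c=\frac{1+2s^2(1+1/\chi)}{s^2(1-1/\chi)},\qquad c'=\frac{1+s^2(1+1/\chi)}{s^2(1-1/\chi)}\in[1,c-1].$$

Define $\lambda\in(0,1)$ by $\lambda+1/\lambda=c$. We have $x_J\ne0$, since otherwise the recurrence would give $x_0=0$. The ratio $x_{J-1}/x_J=c'$ lies in $[1,1/\lambda]$, and the map $r\mapsto c-1/r$ preserves this interval. Backward induction gives
$$0<\lambda x_{j-1}\le x_j\le x_{j-1}\qquad(1\le j\le J).\tag{11}$$
Moreover, since $\chi\ge2$ and $s^2\le\chi/100$,
$$(\lambda^{-1/2}-\lambda^{1/2})^2=c-2=\frac{1+4s^2/\chi}{s^2(1-1/\chi)}\le\frac4{s^2}.\tag{12}$$

By (12), $s^2(1-\lambda)^2\le4$. Together with (11) and $4s^2/\chi\le1$, this gives $\Phi(x)\le6\sum_jx_j^2$. Also by (11),
$$\sum_{j=k}^{2k-1}x_j^2\ge\lambda^{2k}\sum_{j<k}x_j^2\ge\frac{\lambda^{2k}}2\sum_{j=0}^{J}x_j^2\ge\frac{\lambda^{2k}}{12}\,\Phi(x).$$
Next, (12) implies $\lambda^{-1/2}\le1+20/\tau\le(1+1/\tau)^{20}$. Our choice of $k$ thus gives $\lambda^k\ge\sqrt\varepsilon$.

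The vectors $\nu_j$ with $j\ge k$ are supported above level $(2k-1)\ell$. Hence
$$\operatorname{tail}\big((2k-1)\ell\big)\ge\sqrt{\varepsilon/12}>1.9\,\varepsilon ,$$
and $N(\varepsilon)>(2k-1)\ell\gtrsim AK$.

In both cases $\bar n,\bar d=O(t)$, where $t$ is the number of passes ruled out. Taking $m=4(Bt+1)(\bar n+\bar d)$ in Proposition 3 already gives expected error above $\varepsilon$. This proves the claim about the dimension.

**Upper bound.** Choose the least $\ell$ with $2q^\ell\le\bar\tau/(2\sqrt\chi)$. Then $\ell=O(A)$ and $2q^\ell\le1/2$. Define
$$G=Q_\ell^\top\big(I+\bar\tau(1+\bar\tau)D^{-1}\big)Q_\ell .$$
This matrix is symmetric and vanishes on $\ker X$, so it preserves the span. We bound its eigenvalues there.

Let $w$ lie in the span, and put $v=\Pi D^{-1/2}w$, so that $\|v\|\le\|w\|$. The block form of $Q$ and (8) give
$$\|w\|\le\|Qw\|\le(1+\bar\tau)\|w\|,\qquad\|(Q-Q_\ell)w\|\le\tfrac{\bar\tau}2\|v\|,\qquad\tfrac12\|v\|\le\|D^{-1/2}Q_\ell w\|\le\tfrac32\|v\| .$$
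By the Cauchy–Schwarz inequality,
$$\|w\|^2\le\big(\|Q_\ell w\|+\bar\tau\|D^{-1/2}Q_\ell w\|\big)^2\le\frac{1+2\bar\tau}{1+\bar\tau}\;w^\top Gw .$$
In the other direction,
$$w^\top Gw\le\Big[(1+\tfrac32\bar\tau)^2+\tfrac94\bar\tau(1+\bar\tau)\Big]\|w\|^2\le(1+\bar\tau)(1+5\bar\tau)\|w\|^2 .$$
The eigenvalues on the span therefore lie in a known interval whose endpoints have ratio $(1+2\bar\tau)(1+5\bar\tau)\le(1+4\bar\tau)^2$.

Let $p$ be the polynomial (4) of degree $k$ for this interval, and output $\hat w=(I-p(G))w_{\rm mn}$. Its error is at most
$$2\left(1+\frac1{2\bar\tau}\right)^{-k}\le2\left(1+\frac1{\bar\tau}\right)^{-k/2},$$
which is at most $\varepsilon$ for some $k=O(K)$. Since $1-p$ has no constant term, $\hat w$ is a known combination of $Gw_{\rm mn},\dots,G^kw_{\rm mn}$. By Proposition 1, these vectors require $2k\ell=O(AK)$ gradients. ∎

### A.6 Proof of Theorem 2

**Lower bound: the outer chain.** Take $J=k+1$ and $s_i=0$ for $i>k$. We first choose $s_1,\dots,s_k$, independently of $\chi$, so that
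$$\|\Gamma\|\le\tau\qquad\text{and}\qquad\frac{|z_{k+1}|}{\|z\|}=\gamma_k,\quad\text{where }z=(I-\Gamma)^{-1}f_1=\sum_iz_if_i .\tag{13}$$
For $k=0$ we have $\Gamma=0$ and $z=f_1$. For $k=1$, take $s_1=\tau$, so that $z$ is proportional to $f_1+\tau f_2$.

For $k\ge2$, put
$$c_1=c_k=\sigma,\qquad c_i=\frac{1+\sigma}2\ \ (1<i<k),\qquad c_{k+1}=1,\qquad s_i^2=(c_i-1)\,c_{i+1}.$$
To bound $\Gamma$, set $g_1=0$, $g_i=1/2$ for $1<i<k$, $g_k=\sigma/(1+\sigma)$ and $g_{k+1}=1$. Using $\tau^2=\sigma^2-1$, we have $s_i^2=\tau^2(1-g_i)g_{i+1}$ for $1\le i\le k$. For every real vector $x$,
$$2\sum_{i=1}^ks_i|x_ix_{i+1}|\le\tau\sum_{i=1}^k\big[(1-g_i)x_i^2+g_{i+1}x_{i+1}^2\big]\le\tau\|x\|^2 .$$
So the entrywise absolute value of $\Gamma$, a symmetric matrix, has norm at most $\tau$. Hence $\|\Gamma\|\le\tau$.

The equations for $z$ are
$$z_1+s_1z_2=1,\qquad z_i+s_iz_{i+1}=s_{i-1}z_{i-1}\quad(i\ge2).$$
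Solving backwards from $i=k+1$ gives $c_iz_i=s_{i-1}z_{i-1}$ for $2\le i\le k+1$, and $c_1z_1=1$. Skew-symmetry gives $\|z\|^2=\langle z,(I-\Gamma)z\rangle=z_1$. Therefore
$$\frac{z_{k+1}^2}{\|z\|^2}=\frac1{c_1}\prod_{i=1}^k\frac{s_i^2}{c_{i+1}^2}=\prod_{i=1}^k\Big(1-\frac1{c_i}\Big)=\Big(\frac{\sigma-1}\sigma\Big)^2\Big(\frac{\sigma-1}{\sigma+1}\Big)^{k-2}=\gamma_k^2 .$$
The last step uses $\sigma-1=\tau\rho$ and $\rho^2=(\sigma-1)/(\sigma+1)$. This proves (13).

**Lower bound: the inner chains.** Suppose that $(k+1)T-t\to\infty$, and set
$$\ell=\Big\lfloor\frac12\Big(T+\frac t{k+1}\Big)\Big\rfloor,\qquad s_0=q^\ell\sqrt{\chi/2}.$$
Then $\ell$, $T-\ell$ and $(k+1)\ell-t$ all tend to infinity. Since $q^T\sqrt\chi=1$, we also have $s_0\to\infty$. Thus (5) holds for large $\chi$, and the instance belongs to $\mathcal C(\kappa,\chi,\tau)$.

Divide the interpolants (7) by $s_0$, and take $x_j/s_0$ for $j\ge1$ as the free parameters. Express the result in the orthonormal system $\{\nu_j,h_j,o_j\}$, whose size is fixed. The base point tends to $f_1$, and the direction vectors tend to $(I+\Gamma)f_{2j}$ for $1\le j\le J$. These limits are linearly independent. Hence the coordinates of $w_{\rm mn}/s_0$ converge to those of the shortest point of
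$$f_1+\operatorname{span}\{(I+\Gamma)f_{2j}:1\le j\le J\}.$$

That point is $z$. Indeed, $\Gamma$ exchanges odd and even indices. The odd components of $(I-\Gamma)z=f_1$ say that $z=f_1+(I+\Gamma)\sum_jz_{2j}f_{2j}$. The even components say that $z$ is orthogonal to every $(I+\Gamma)f_{2j}$.

On the support of $f_{k+1}$, the vector $w_{\rm mn}$ is a multiple of $f_{k+1}$. This unit vector is either a coordinate of level $(k+1)\ell+1$, or is centered at that level and decays geometrically with the fixed ratio $q$. Since $(k+1)\ell-t\to\infty$, its mass above level $t$ tends to one. By (13), $\liminf\operatorname{tail}(t)\ge\gamma_k$. Proposition 3 now proves part 1.

**Upper bound.** For $k=0$, output zero. Let $k\ge1$ and $S=Q-Q^\top$. By Proposition 1, $S$ is skew-symmetric, $\|S\|\le\tau$, and
$$(I+S)\,w_{\rm mn}=Qw_{\rm mn}.$$
This is a finite-dimensional form of the identity of Kerzman and Stein (1978). We solve it with the polynomial of Freund and Ruscheweyh (1986), whose required properties we verify.

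Let $C_j$ be the Chebyshev polynomials of the first kind, let $\mathrm i^2=-1$, and put
$$\Psi(x)=C_k(x)+2\mathrm i\rho\,C_{k-1}(x)-\rho^2C_{|k-2|}(x).$$
For $x=(\zeta+\zeta^{-1})/2$,
$$2\Psi(x)=\zeta^{k-2}(\zeta+\mathrm i\rho)^2+\zeta^{2-k}(\zeta^{-1}+\mathrm i\rho)^2 .$$
Taking $|\zeta|=1$ and applying the triangle inequality gives $|\Psi|\le1+\rho^2$ on $[-1,1]$. Taking $\zeta=\mathrm i/\rho$ gives $x=\mathrm i/\tau$ and makes the second term vanish, so
$$|\Psi(\mathrm i/\tau)|=\tfrac12\rho^{-k}(1+\rho^2)^2 .$$
The polynomial $r(\xi)=\Psi\big((\xi-1)/(\mathrm i\tau)\big)/\Psi(\mathrm i/\tau)$ therefore has degree at most $k$ and satisfies
$$r(0)=1,\qquad|r|\le\frac{2\rho^k}{1+\rho^2}=\gamma_k\quad\text{on }1+\mathrm i[-\tau,\tau].$$

The matrix $I+S$ is normal, with spectrum in this segment. So the real part of $(I-r(I+S))w_{\rm mn}$ has error at most $\gamma_k$. Since $r(0)=1$, it is a linear combination of the vectors
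$$v_j=S^{j-1}Qw_{\rm mn}\qquad(1\le j\le k),$$
with coefficients depending only on $k$ and $\tau$.

If $v\in\operatorname{range}Q$, then $Sv=v-Q^\top v\in\ker Q^\top$. If $v\in\ker Q^\top$, then $Sv=Qv\in\operatorname{range}Q$. Hence $v_1,\dots,v_k$ require $k$ applications of $Q$ or $Q^\top$ in total.

Replace $Q$ by $Q_\ell$ in each application, with $\ell=\lfloor t/k\rfloor$. This takes at most $t$ passes. If $t-kT\to\infty$, then $\|Q-Q_\ell\|\le2q^{\ell-T}\to0$, while $\|Q\|\le\sigma$. The output therefore changes by $o(1)\|w_{\rm mn}\|$, uniformly over the class. This proves part 2.

**The number of passes.** Let $\gamma_k<\varepsilon<\gamma_{k-1}$. If $N(\varepsilon)-kT\to\infty$ along a sequence $\chi\to\infty$, then part 2 gives $\mathcal E(N(\varepsilon)-1)<\varepsilon$ eventually. If instead $kT-N(\varepsilon)\to\infty$, then part 1, applied with $k-1$, gives $\mathcal E(N(\varepsilon))>\varepsilon$ eventually. Both contradict the definition of $N(\varepsilon)$. Hence $N(\varepsilon)=kT+O(1)$. ∎
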